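\documentclass[journal,technote,twocolumn]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\ud}{\mathrm{d}}

\begin{document}

\title{A short proof of the structural accessibility and structural
observability theorem for nonlinear networked systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structural conditions describe what the network of a dynamical system implies
about our ability to control and observe it.
For meromorphic dynamics, not necessarily affine in the inputs, Angulo,
Aparicio and Moog showed that a network admits a locally accessible system iff
its inputs reach every state node, and that it admits a locally observable
system (with known inputs) iff every state node reaches an output.
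Their proof passes to spanning trees, analyzes two families of systems on
trees, and restores the other edges by perturbation.
Here we give a direct proof that needs none of these steps.
For each network we write down one polynomial system, with one monomial per
edge, which has each property whenever the corresponding path condition holds.
Accessibility follows by comparing coefficients, and observability by counting
the factors of a monomial.
\end{abstract}

\begin{IEEEkeywords}
networks; polynomial systems; structural accessibility; structural
observability.
\end{IEEEkeywords}


\section{Introduction}

For many systems in biology and engineering, we know which variables interact
long before we know the laws of their interactions.
Structural control theory asks what can be concluded from this network alone
\cite{liu2016}.
For linear dynamics the answer goes back to Lin \cite{lin1974,dion2003} and has
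two parts: the inputs must reach all the states, and the network must be free
of bottlenecks called ``dilations''.
Dually, linear observability requires that all the states reach the outputs and
that there are no ``contractions''.

Angulo, Aparicio and Moog \cite{angulo2018} found that the bottlenecks stop
mattering once arbitrary meromorphic dynamics are allowed.
The path conditions alone then decide whether a network admits a locally
accessible or a locally observable system.
We are not aware of a proof of this theorem other than theirs, although several
results are related to it.
Joly \cite{joly2012} used transversality in Banach spaces to show that, for
generic $C^1$ network dynamics without inputs, observing a cell that all other
cells reach distinguishes any two trajectories, except possibly in cells where
both are constant.
Kawano, Kotta and Moog \cite{kawano2016} showed how a single actuator or
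sensor, free of network constraints, can make a given system accessible or
observable.
For homogeneous polynomial dynamics of odd degree with linear inputs, a
hypergraph version of dilations is still an obstruction \cite{pickard2026}.

In this Note we prove the theorem of \cite{angulo2018}, in its full generality,
by exhibiting a single system.
Each state drifts at unit speed, and each edge adds a power of the variable at
its start-node.
The exponent is the difference between the indices of the two ends of the edge,
modulo the number of states.
With this choice, edges from one node to different states carry different
exponents, and this gives accessibility.
The exponents also telescope along paths, so different states first appear as
linear terms in output derivatives of different orders, and this gives
observability.
The proof works on the whole graph at once and uses only the rules of
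differentiation and elementary linear algebra.

Two ingredients are taken from \cite{angulo2018}, where they are used on trees:
distinct exponents to overcome dilations, and a constant drift to overcome
contractions.
Three others are familiar from elsewhere: extracting coefficients of a
polynomial vector field to obtain new control directions \cite{jurdjevic1985},
reading a derivative as a substitution rule \cite{chen1993}, and ordering nodes
by distance to obtain a triangular matrix, as is done for linear networks
\cite{zhang2014}.
Our contribution is the choice of exponents, together with the two short
arguments that it permits.

Section II recalls the definitions and the theorem, and Section III presents
the system.
Sections IV and V treat accessibility and observability, respectively.
We close with some consequences of the construction and its limits.


\section{Preliminaries}

We use the setting of \cite{angulo2018}.
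Consider systems
\begin{equation}
\label{eq:system}
\dot x = f(x,u), \qquad y = h(x),
\end{equation}
with state $x\in\mathbb R^N$, input $u\in\mathbb R^M$ and output
$y\in\mathbb R^P$, where the entries of $f$ and $h$ are \emph{meromorphic}
(i.e., quotients of analytic functions).
The values $M=0$ and $P=0$ are allowed.

The \emph{graph} of Eq.~\eqref{eq:system} has state nodes
${\sf X}=\{{\sf x}_1,\dots,{\sf x}_N\}$, input nodes
${\sf U}=\{{\sf u}_1,\dots,{\sf u}_M\}$ and output nodes
${\sf Y}=\{{\sf y}_1,\dots,{\sf y}_P\}$.
We write $v$ for the variable of a node $\sf v$.
For ${\sf v}\in{\sf X}\cup{\sf U}$ there is an edge ${\sf v}\to{\sf x}_i$ iff
$\partial f_i/\partial v\not\equiv0$, and there is an edge
${\sf x}_j\to{\sf y}_\ell$ iff $\partial h_\ell/\partial x_j\not\equiv 0$.
Given any directed graph $\mathcal G$ with edges of these types, with or
without self-loops, $\mathfrak D(\mathcal G)$ denotes the class of systems
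whose graph is exactly $\mathcal G$.

Paths are directed and may repeat nodes.
We call $\mathcal G$ \emph{input-connected} if there is a path from $\sf U$ to
every state node, and \emph{output-connected} if there is a path from every
state node to $\sf Y$.

Let $\mathcal K$ be the field of meromorphic functions of $x$ and finitely many
of $u,\dot u,\ddot u,\dots$.
The time derivative of $\varphi\in\mathcal K$ is
\begin{equation}
\label{eq:derivative}
\dot\varphi=\sum_{i}\frac{\partial\varphi}{\partial x_i}\,f_i
+\sum_{m,k}\frac{\partial\varphi}{\partial u_m^{(k)}}\,u_m^{(k+1)} .
\end{equation}
As usual in the study of observability \cite{conte2007}, the input is a known
signal.
Differentials are therefore taken modulo those of the input and its
derivatives, so that
$\ud\varphi=\sum_j(\partial\varphi/\partial x_j)\,\ud x_j$ (see
Remark~\ref{rem:known}).

\begin{definition}
\label{def:elements}
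A non-constant meromorphic function $\xi(x)$ is:
\begin{itemize}
\item[(i)] an \emph{autonomous element} if
$\partial\xi^{(k)}/\partial u\equiv0$ for all $k\geq0$;
\item[(ii)] a \emph{hidden element} if
$\ud\xi\notin\operatorname{span}_{\mathcal K}\{\ud y,\dots,\ud y^{(k)}\}$ for
all $k\geq0$.
\end{itemize}
A system is (locally) \emph{accessible} if it has no autonomous element, and
(locally) \emph{observable} if it has no hidden element.
\end{definition}

The class $\mathfrak D(\mathcal G)$ is \emph{structurally accessible} (resp.\
\emph{structurally observable}) if some member of it is accessible (resp.\
observable).
The result to be proved is Theorem 2 of \cite{angulo2018}:

\begin{theorem}[Angulo, Aparicio and Moog]
\label{thm:aam}
For every graph $\mathcal G$, the class $\mathfrak D(\mathcal G)$ is:
\begin{itemize}
\item[(i)] structurally accessible iff $\mathcal G$ is input-connected;
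\item[(ii)] structurally observable iff $\mathcal G$ is output-connected.
\end{itemize}
\end{theorem}

For $N=0$ all four conditions hold vacuously, so from now on $N\geq1$.


\section{Problem statement and Main results}

The difficulty in Theorem~\ref{thm:aam} lies in finding an accessible or an
observable system that uses every edge of $\mathcal G$ and no other.
We construct it as follows.

Give the node ${\sf x}_i$ the index $\iota({\sf x}_i)=i$, and give all input
and output nodes the index $0$.
The \emph{weight} of an edge ${\sf v}\to{\sf v}'$ is the number
$w({\sf v},{\sf v}')\in\{1,\dots,N\}$ that is congruent to
$\iota({\sf v})-\iota({\sf v}')$ modulo $N$.
The weight of a path is the sum of the weights of its edges.
We need two properties of these positive integers:
\begin{itemize}
\item[(a)] Edges from one node to different state nodes have different weights,
because $1,\dots,N$ are distinct modulo $N$.
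\item[(b)] Paths to $\sf Y$ from different state nodes have different weights,
because the weight of a path from ${\sf x}_j$ to $\sf Y$ telescopes to $j$
modulo $N$.
\end{itemize}

\begin{definition}
The system $\Sigma(\mathcal G)$ is
\begin{equation}
\label{eq:sigma}
\dot x_i=1+\sum_{{\sf v}\to{\sf x}_i}v^{\,w({\sf v},{\sf x}_i)},
\qquad
y_\ell=\sum_{{\sf v}\to{\sf y}_\ell}v^{\,w({\sf v},{\sf y}_\ell)},
\end{equation}
where the sums run over the edges of $\mathcal G$ that enter ${\sf x}_i$ and
${\sf y}_\ell$, respectively.
\end{definition}

A variable appears in a right-hand side precisely when the corresponding edge
is present, so $\Sigma(\mathcal G)\in\mathfrak D(\mathcal G)$.
Hence Theorem~\ref{thm:aam} is contained in this explicit version of it:

\begin{theorem}
\label{thm:main}
Let $\mathcal G$ be a graph with $N\geq1$ state nodes.
\begin{itemize}
\item[(i)] If $\mathcal G$ is input-connected, $\Sigma(\mathcal G)$ is
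accessible. Otherwise no system in $\mathfrak D(\mathcal G)$ is accessible.
\item[(ii)] If $\mathcal G$ is output-connected, $\Sigma(\mathcal G)$ is
observable. Otherwise no system in $\mathfrak D(\mathcal G)$ is observable.
\end{itemize}
\end{theorem}
\begin{proof}
Point (i) is Proposition~\ref{prop:acc} in Section IV, and point (ii) is
Proposition~\ref{prop:obs} in Section V.
\end{proof}

\begin{example}
Let ${\sf u}_1$ point to ${\sf x}_1$ and ${\sf x}_2$, and let both of these
point to ${\sf y}_1$.
This is the running example of \cite{angulo2018}.
It contains a dilation and a contraction, so none of its linear systems is
controllable or observable.
Here Eq.~\eqref{eq:sigma} reads
$$\dot x_1=1+u_1,\qquad \dot x_2=1+u_1^2,\qquad y_1=x_1+x_2^2 .$$
Both arguments can already be seen in this case:
\begin{itemize}
\item[1.] For any $\xi(x)$, the coefficients of $u_1$ and $u_1^2$ in $\dot\xi$
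are $\partial\xi/\partial x_1$ and $\partial\xi/\partial x_2$.
If $\dot\xi$ does not depend on $u_1$, both vanish and $\xi$ is constant.
\item[2.] With zero input, the linear terms of $y_1$ and $\dot y_1=1+2x_2$ are
$x_1$ and $2x_2$.
Thus the Jacobian of $(y_1,\dot y_1)$ with respect to $x$ is nonsingular at the
origin.
\end{itemize}
\end{example}


\section{Proof of the Structural Accessibility Theorem}

The idea is to track the variables that are absent from a function and from all
its time derivatives.
Property (a) makes this absence propagate along every edge.

\begin{proposition}
\label{prop:acc}
\hfill
\begin{itemize}
\item[(i)] If $\mathcal G$ is not input-connected, every system in
$\mathfrak D(\mathcal G)$ has an autonomous element.
\item[(ii)] If $\mathcal G$ is input-connected, $\Sigma(\mathcal G)$ has none.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let ${\sf S}\neq\emptyset$ be the set of state nodes that no path from
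$\sf U$ reaches.
Every edge that ends in $\sf S$ starts in $\sf S$.
By Eq.~\eqref{eq:derivative}, the time derivative of a function of the
variables in $\sf S$ is again such a function.
Hence each of these variables is an autonomous element.

(ii) Suppose that $\xi(x)$ satisfies $\partial\xi^{(k)}/\partial u\equiv0$ for
all $k\geq0$.
By induction on $k$, each $\xi^{(k)}$ is a function of $x$ only, and
\begin{equation}
\label{eq:xi}
\xi^{(k+1)}=\sum_{i}\frac{\partial\xi^{(k)}}{\partial x_i}\,f_i(x,u).
\end{equation}
Call a node ${\sf v}\in{\sf X}\cup{\sf U}$ \emph{absent} if
$\partial\xi^{(k)}/\partial v\equiv0$ for all $k\geq0$.
The input nodes are absent by assumption.

Let $\sf v$ be absent.
Partial derivatives commute, so the functions $\partial\xi^{(k)}/\partial x_i$
do not depend on $v$ either.
Differentiating Eq.~\eqref{eq:xi} with respect to $v$ therefore gives
$$0\equiv\sum_{i:\ {\sf v}\to{\sf x}_i}
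\frac{\partial\xi^{(k)}}{\partial x_i}\;
w({\sf v},{\sf x}_i)\,v^{\,w({\sf v},{\sf x}_i)-1}.$$
This is a polynomial in $v$ whose coefficients do not depend on $v$, and whose
exponents are distinct by property (a).
So each coefficient vanishes, for every $k$.
In other words, every state node to which $\sf v$ points is absent.
Since $\mathcal G$ is input-connected, all state nodes are absent, and taking
$k=0$ shows that $\xi$ is constant.
\end{proof}

\begin{remark}
It matters that all derivatives are considered together.
Example 4 of \cite{angulo2018} argues one derivative at a time, asserting that
on a tree with large distinct exponents $\dot\varphi$ depends on every variable
that points to a variable of $\varphi$.
This assertion can fail.
For $\dot x_1=u_1^q$, $\dot x_2=x_1^p$ and $\dot x_3=x_1^{p+1}$, the function
$\varphi=x_1x_2-x_3$ has $\dot\varphi=u_1^qx_2$, which does not depend on
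$x_1$.
Such cancellations do not affect the proof above.
\end{remark}


\section{Proof of the Structural Observability Theorem}

When $\mathcal G$ is output-connected, let $r_j$ be the least weight of a path
from ${\sf x}_j$ to $\sf Y$.
By property (b), the numbers $r_1,\dots,r_N$ are distinct.
They determine when each state first appears as a linear term in a derivative of
the output:

\begin{lemma}
\label{lem:count}
Let $\mathcal G$ be output-connected, and consider $\Sigma(\mathcal G)$ with
zero input, so that each $y_\ell^{(k)}$ is a polynomial in $x$.
The coefficient of the monomial $x_j$ in $y_\ell^{(k)}$ is:
\begin{itemize}
\item[(i)] zero for every $\ell$, if $k<r_j-1$;
\item[(ii)] positive for some $\ell$, if $k=r_j-1$.
\end{itemize}
\end{lemma}

\begin{proof}
Write monomials as products of single variables, called their factors.
Following Eq.~\eqref{eq:sigma}, define a \emph{move} as one of two operations:
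\begin{itemize}
\item delete one factor that is a state variable; or
\item use an edge ${\sf x}_i\to{\sf v}$ to replace one factor $v$ by
$w({\sf x}_i,{\sf v})$ new factors $x_i$.
\end{itemize}
The polynomial $h_\ell$ is the sum of the results of all moves on the symbol
$y_\ell$.
By the product rule, the time derivative of a monomial in $x$ is the sum of the
results of all moves on it.
No minus signs occur, so nothing cancels.
Thus the coefficient of $x_j$ in $y_\ell^{(k)}$ is positive if $k+1$ moves can
turn $y_\ell$ into $x_j$, and it is zero otherwise.

A sequence of moves from $y_\ell$ to $x_j$ starts and ends with one factor, so
it removes as many factors as it creates.
Each move removes exactly one.
Hence, counting edges with repetition,
\begin{equation}
\label{eq:count}
\text{number of moves}=\text{total weight of the edges used}.
\end{equation}

(i) Trace the final factor $x_j$ back to the factor it replaced, that one to
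the factor it replaced, and so on until $y_\ell$.
The edges used in these moves form a path from ${\sf x}_j$ to ${\sf y}_\ell$.
By Eq.~\eqref{eq:count}, at least $r_j$ moves are needed.

(ii) Take a path of weight $r_j$ from ${\sf x}_j$ to some ${\sf y}_\ell$.
Starting from $y_\ell$, use its edges from last to first, and then delete all
factors except one $x_j$.
By Eq.~\eqref{eq:count}, this takes exactly $r_j$ moves.
\end{proof}

\begin{example}
For the edges ${\sf x}_2\to{\sf x}_1$, ${\sf x}_3\to{\sf x}_1$,
${\sf x}_1\to{\sf x}_3$ and ${\sf x}_1\to{\sf y}_1$, the system is
$$\dot x_1=1+x_2+x_3^2,\quad \dot x_2=1,\quad \dot x_3=1+x_1,\quad y_1=x_1,$$
and $(r_1,r_2,r_3)=(1,2,3)$.
The three moves $y_1\mapsto x_1\mapsto x_3x_3\mapsto x_3$ account for the
linear term of $\ddot y_1=1+2x_3+2x_1x_3$.
\end{example}

The lemma makes a Jacobian triangular, which finishes the proof:

\begin{proposition}
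\label{prop:obs}
\hfill
\begin{itemize}
\item[(i)] If $\mathcal G$ is not output-connected, every system in
$\mathfrak D(\mathcal G)$ has a hidden element.
\item[(ii)] If $\mathcal G$ is output-connected, $\Sigma(\mathcal G)$ has none.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let ${\sf S}\neq\emptyset$ be the set of state nodes with no path to
$\sf Y$.
Every edge that starts in $\sf S$ ends in $\sf S$.
So neither $h$ nor any $f_i$ with ${\sf x}_i\notin{\sf S}$ depends on the
variables in $\sf S$, and by Eq.~\eqref{eq:derivative} no $y^{(k)}$ does.
Hence each of these variables is a hidden element.

(ii) For each $i$, let $\varphi_i=y_\ell^{(r_i-1)}$, where $\ell$ is the output
that Lemma~\ref{lem:count}-(ii) provides for $x_i$.
The entries of $J=(\partial\varphi_i/\partial x_j)$ are polynomials in
$x,u,\dot u,\dots$.
When all these variables are zero, $J_{ij}$ is the coefficient of the monomial
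$x_j$ in $\varphi_i$ for zero input.
By Lemma~\ref{lem:count}, this coefficient is positive if $j=i$ and zero if
$r_j>r_i$.
Since the $r_i$ are distinct, sorting rows and columns by $r_i$ yields a
triangular matrix with positive diagonal.
Therefore $\det J\not\equiv0$, and $\ud\varphi_1,\dots,\ud\varphi_N$ have the
same span over $\mathcal K$ as $\ud x_1,\dots,\ud x_N$.
This span contains $\ud\xi$ for every $\xi(x)$.
\end{proof}

\begin{remark}
\label{rem:known}
The convention that the input is known is tacit in \cite{angulo2018}, whose
Example 2 tests observability with the Jacobian with respect to $x$.
Theorem~\ref{thm:aam}-(ii) would be false without it.
Take the graph with edges ${\sf u}_1\to{\sf x}_1$, ${\sf x}_2\to{\sf x}_1$ and
${\sf x}_1\to{\sf y}_1$.
For any of its systems and any $k\geq1$, the highest input derivative on which
$y_1^{(k)}$ depends is exactly $u_1^{(k-1)}$.
If input differentials were retained, a combination of the $\ud y_1^{(k)}$ free
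of them would be a multiple of $\ud y_1$, and so could not equal $\ud x_2$.
\end{remark}


\section{Discussion and Concluding Remarks}

The original proof of Theorem~\ref{thm:aam} extracts spanning trees rooted at
the inputs or ending at the outputs, and builds a different family of systems
for each kind of tree.
For observability it needs a rank computation with logarithmic derivatives and
an induction over the layers of the tree.
It then restores the remaining edges one at a time, using that each property
persists for generic values of a parameter.
In the present proof all edges are there from the start, and cycles need no
separate treatment.
What remains is one comparison of coefficients and the count in
Eq.~\eqref{eq:count}.

The construction also shows how little nonlinearity the theorem needs.
On a graph that is both input- and output-connected, one system has both
properties, and it has additive pairwise couplings, unit coefficients and
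degree at most $N$.
No smaller degree works for all such graphs with $N$ states.
Indeed, suppose that the edges entering state nodes are exactly
${\sf u}_1\to{\sf x}_i$ for $i=1,\dots,N$, and that each $f_i(u_1)$ is a
polynomial of degree less than $N$.
The $N$ derivatives $f_i'$ lie in a space of dimension $N-1$, so some
nontrivial combination $\sum_i c_if_i$ is constant.
Then $\sum_i c_ix_i$ is an autonomous element.

Our conclusions have the same scope as Theorem~\ref{thm:aam}.
Accessibility and observability are the local, generic properties of
Definition~\ref{def:elements}, and $\Sigma(\mathcal G)$ is in general not
affine in its inputs; the graph just considered shows that for $N\geq2$ this
cannot be avoided.
The openness and density statements in Lemmas 1 and 4-(i) of \cite{angulo2018}
are separate from Theorem~\ref{thm:aam}, and we have neither used nor reproved
them.


\end{document}
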